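# An $\Omega\big(\eta\sqrt n\log\frac{\mathrm{Tr}(X^0S^0)}{\epsilon}\big)$ iteration lower bound for the Li–Terlaky algorithm with plane search, down to relative precision $e^{-n}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Terlaky proved that their algorithm for semidefinite optimization, run in the large neighborhood $\mathcal N(\tau_1,\tau_2,\eta)$ with Nesterov–Todd scaling, needs $O(\eta\sqrt nL)$ iterations, where $L=\log(\mathrm{Tr}(X^0S^0)/\epsilon)$. As the best way to choose its two step lengths, they propose a plane search that minimizes the duality gap. We show that the bound is tight for this choice. Fix $\tau_1<4/9$ and $3\tau_1/4\le\tau_2<\tau_1$. For all large $n$ and all $1\le\eta\le\sqrt n$, we construct a problem on which the plane search, started on the central path, needs $\Omega(\eta\sqrt nL)$ iterations whenever $2\le L\le n$. This holds for every scaling in the commutative class.

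The step length rule is responsible for the loss. Explicit step lengths solve the same problem from the same point in $O(\sqrt nL)$ iterations. With Nesterov–Todd scaling they need $O(\sqrt nL+\eta^2)$ iterations from any point of the neighborhood. For $L\ge1$, no step length rule that keeps the gap from increasing has a better worst-case order.

**Keywords:** interior point methods, large neighborhood, plane search, lower bound, semidefinite optimization.

## 1 Introduction

Short step interior point methods (IPMs) reduce the duality gap by the factor $\exp(-L)$ in $O(\sqrt nL)$ iterations. For classical large neighborhood methods the standard bound is $O(nL)$; see Monteiro and Zhang [7] for semidefinite optimization (SDO). Ai and Zhang [1] obtained $O(\sqrt nL)$ in a large neighborhood for monotone linear complementarity problems, by splitting the Newton direction into two parts with separate step lengths. Li and Terlaky [6] carried the method over to SDO. Their neighborhoods $\mathcal N(\tau_1,\tau_2,\eta)$ grow with $\eta$ and become the classical negative infinity neighborhood at $\eta=\sqrt n$. With Nesterov–Todd (NT) scaling, their bound is $O(\eta\sqrt nL)$.

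That bound comes from an explicit, cautious pair of step lengths. The plane search [6, (4.10)] does at least as well in each single iteration. One may therefore hope that it makes the factor $\eta$ unnecessary.

The lower bounds that we know of do not decide this question. Todd and Ye [9] showed that a range of long step primal-dual methods for linear optimization (LO) can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [5] used redundant constraints to make the central path turn sharply about $\sqrt n$ times, up to logarithmic factors. Allamigeon, Benchimol, Gaubert and Joswig [2] obtained exponentially many iterations when $L$ is exponentially large, and [3] extended this to all self-concordant barriers. The arguments in [2, 3, 5] rest on the shape of the central path. They apply to short step methods too, so they cannot give more than $O(\sqrt nL)$.

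In this paper we prove two results, under the parameter restrictions (2.1), for large $n$ and $1\le\eta\le\sqrt n$.

- For $2\le L\le n$, the plane search can need $\Omega(\eta\sqrt nL)$ iterations from a central starting point, with any commutative scaling (Theorem 5.9).
- For $L\ge1$ and NT scaling, the best worst-case complexity over all step length rules that do not increase the gap is $\Theta(\sqrt nL+\eta^2)$. The explicit step lengths of [6] attain it (Theorem 5.8).

Thus a badly placed point costs about $\eta^2$ iterations. The explicit rule pays this price once, whereas the plane search can be led to pay it $\Omega(\sqrt n/\eta)$ times per unit of $L$. To our knowledge, no lower bound above $\sqrt nL$ has been published for an Ai–Zhang type method.

Our construction borrows two devices. One is the repetition of constraints, as in [5]. The other is the sequence of rotations and reflections with which Ben-Tal and Nemirovski [4] approximate the second-order cone.

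Section 2 recalls the algorithm. Section 3 introduces a class of problems on which it reduces to scalar recursions, and Section 4 selects the hard problem from this class. Section 5 contains the complexity analysis, and Section 6 lists open questions.

### 1.1 Notations

| Symbol | Meaning |
|---|---|
| $\mathcal S^n$ | the symmetric $n\times n$ matrices |
| $[a]_+$, $[a]_-$ | $\max\{a,0\}$ and $\min\{a,0\}$, applied to the eigenvalues if $a\in\mathcal S^n$ |
| $a^k$ | the value of a quantity $a$ at iterate $k$ |
| $a^+$, $\Delta a$ | its value after a step, and $a^+-a$ |
| $L$ | $\log(\mathrm{Tr}(X^0S^0)/\epsilon)$ |

The constants in $O$, $\Omega$ and $\Theta$ depend only on $\tau_1$ and $\tau_2$.

## 2 Neighborhood and Search Direction

Consider the pair
$$\min\{\mathrm{Tr}(CX):\mathrm{Tr}(A_iX)=b_i\ \forall i,\ X\succeq0\},\qquad \max\{b^Ty:\textstyle\sum_i y_iA_i+S=C,\ S\succeq0\},$$
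with linearly independent $A_i\in\mathcal S^n$, and put $\mu=\mathrm{Tr}(XS)/n$. As in the analysis of [6], we assume
$$0<\tau_2<\tau_1<4/9,\qquad \beta:=(\tau_1-\tau_2)/\tau_1\le1/4.\tag{2.1}$$
The neighborhood $\mathcal N=\mathcal N(\tau_1,\tau_2,\eta)$ consists of the strictly feasible points with
$$\lambda_{\min}(XS)\ge\tau_2\mu,\qquad \mathcal E:=\Big(\sum_{j=1}^n[\tau_1\mu-\lambda_j(XS)]_+^2\Big)^{1/2}\le\eta\beta\tau_1\mu .$$

A scaling $P\succ0$ is *commutative* if $PXSP^{-1}$ is symmetric. Let $H_P(M)$ be the symmetric part of $PMP^{-1}$. The two search directions preserve the linear constraints and satisfy
$$H_P(\Delta X_\pm S+X\Delta S_\pm)=[\tau_1\mu I-H_P(XS)]_\pm .\tag{2.2}$$
For commutative $P$ they are unique [8]. The step $\alpha=(\alpha_-,\alpha_+)\in[0,1]^2$ adds $\alpha_-$ times the negative direction and $\alpha_+$ times the positive one. The algorithm stops when $\mathrm{Tr}(XS)\le\epsilon$.

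We call a step *admissible* if the new point is in $\mathcal N$ and $\mu^+\le\mu$. An admissible step is *$\theta$-greedy* if its decrease of $\mu$ is at least $1-\theta$ times that of every admissible step. The exact plane search is $\theta$-greedy for all $\theta\ge0$.

We use the following facts from [6, Corollary 5.7, Proposition 5.14 and its proof].

**Proposition 2.1** *At a point of $\mathcal N$, let $\hat\eta=\max\{1,\mathcal E/(\beta\tau_1\mu)\}$. With NT scaling, the explicit step*
$$\alpha_-=\hat\eta^{-1}\sqrt{\beta\tau_1/n},\qquad\alpha_+=\hat\eta^{-2}\tag{2.3}$$
*is admissible and satisfies*
$$\tfrac23\mu\le\mu^+\le\Big(1-\frac{2\sqrt{\beta\tau_1}}{9\hat\eta\sqrt n}\Big)\mu,\qquad \mathcal E^+\le(1-\alpha_+)\hat\eta\beta\tau_1\mu^++\tfrac23\alpha_+^2\hat\eta^2\beta\tau_1\mu .$$

## 3 Block Problems

We build problems from an ordered list of blocks. Each block introduces one variable and has a *level* $\lambda$. The first block is the *clock* $zI$, of order $n_0$, with variable $z$ and level $z^2$. Every later block has an *input* $a$, which is an affine function of earlier variables, and is of one of two kinds.

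- A *fold* is the matrix $\mathrm{diag}(\rho+a,\rho-a)$, with variable $\rho$ and level $\rho^2-a^2$. We call $\rho$ its output and write $\rho=\langle a\rangle$. When the block is positive definite, $\rho=\sqrt{a^2+\lambda}$.
- A *brake* is the matrix $\begin{pmatrix}1&a\\a&y\end{pmatrix}$, with variable $y$ and level $y-a^2$.

Block $i\ge1$ is repeated $n_i/2$ times, and this number is its *multiplicity*. Put $n=\sum_{i\ge0}n_i$, and let $\chi$ be the vector of variables. Let $X(\chi)$ be the block diagonal matrix so obtained. Let $S(\chi)$ arise from $X(\chi)$ by replacing each fold and brake by its adjugate. Both maps are affine, and
$$X(\chi)S(\chi)=\mathrm{diag}(\lambda_i(\chi)I_{n_i}).\tag{3.1}$$
Any positive levels are attained at exactly one $\chi$ with $X(\chi)\succ0$. At that point the Jacobian of the levels is triangular with positive diagonal. We call the list a *block problem* if $\sum_i n_i\lambda_i(\chi)$ is an affine function of $\chi$.

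**Proposition 3.1** *Every block problem defines an SDO pair for which $(X(\chi),S(\chi))$ is strictly feasible whenever $X(\chi)\succ0$. For every commutative scaling, the step $\alpha$ leads from this point to $(X(\chi+\Delta\chi),S(\chi+\Delta\chi))$, where*
$$\nabla\lambda_i(\chi)^T\Delta\chi=r_i:=\alpha_-[\tau_1\mu-\lambda_i]_-+\alpha_+[\tau_1\mu-\lambda_i]_+\quad\text{for all }i.$$

**Proof.** Let $X'$ and $S'$ be the linear parts of the two maps. For $2\times2$ matrices, $\mathrm{Tr}(U\,\mathrm{adj}\,V)=\mathrm{Tr}\,U\,\mathrm{Tr}\,V-\mathrm{Tr}(UV)$. Hence the bilinear form $\mathrm{Tr}(X'(\chi)S'(\tilde\chi))$ is symmetric. By (3.1) it vanishes for $\tilde\chi=\chi$, so it is zero. Take for the $A_i$ a basis of the orthogonal complement of the range of $X'$, and put $b_i=\mathrm{Tr}(A_iX(0))$ and $C=S(0)$. This gives the first claim.

Let $R_\pm=\mathrm{diag}([\tau_1\mu-\lambda_i]_\pm I_{n_i})$. Differentiating (3.1) shows that the proposed directions satisfy $\Delta X_\pm S+X\Delta S_\pm=R_\pm$. Since $R_\pm$ is a polynomial in $XS$, the matrix $PR_\pm P^{-1}$ is symmetric and equals the right hand side of (2.2). Uniqueness completes the proof. ∎

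Write $\lambda_i^+=\lambda_i+r_i+q_i$. For the clock $q=(\Delta z)^2$, and for a brake $q=-(\Delta a)^2$. For a fold,
$$\Delta\rho=\frac{a\Delta a+r/2}{\rho},\qquad -q=(\Delta a)^2-(\Delta\rho)^2\le\lambda\frac{(\Delta a)^2}{\rho^2}+|r|\frac{|\Delta a|}{\rho}.\tag{3.2}$$
Define the *deficits* $d_i=[\tau_1\mu-\lambda_i]_+$ and put $D=\sum_i n_id_i/\mu$. In a block problem $\sum_i n_iq_i=0$, and therefore
$$1-\mu^+/\mu=(1-\tau_1)\alpha_--(\alpha_+-\alpha_-)D/n,\qquad \mu^+\ge(1-\alpha_-)\mu.\tag{3.3}$$

The next lemma collects the effects of one step.

**Lemma 3.2** *Consider a point $\chi$ in $\mathcal N$ at which all levels are at most $z^2$. For every $\alpha\in[0,1]^2$ the following hold.*

1. *Block $i$ remains positive definite if and only if $\lambda_i^+>0$.*
2. *$\alpha_-/4\le-\Delta z/z\le\alpha_-/2$.*
3. *$\lambda_i^+\le\max\{\lambda_i,\ \tau_1\mu+d_i^2/(4\lambda_i)\}$ and $\lambda_i^+\le(z^+)^2$.*
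4. *$\sum_i n_i[-q_i]_+\le(n\alpha_-^2+\alpha_+D/3)\mu/4$.*
5. *If $\pi:=\mu^+/\mu\in[1/2,1]$, then $D^+\le(\pi-\alpha_+/3)D+n\alpha_-^2/2$.*

**Proof.** Treat the clock as a $2\times2$ block. The eigenvalues of $X_i^{-1/2}X_i^+X_i^{-1/2}$ have sum $2+r_i/\lambda_i>0$ and product $\lambda_i^+/\lambda_i$. This proves 1, and also $q_i\le r_i^2/(4\lambda_i)$. Part 2 follows from $2z\Delta z=\alpha_-(\tau_1\mu-z^2)$ and $\mu\le z^2$.

The bound on $q_i$ gives the first inequality in 3. The function $g(s)=s+\alpha_-(\tau_1\mu-s^2)/(2s)$ is nondecreasing for $s^2\ge\tau_1\mu$. So if $\lambda_i\ge\tau_1\mu$, then $\lambda_i^+\le g(\sqrt{\lambda_i})^2\le g(z)^2=(z^+)^2$. Otherwise, by (2.1),
$$\lambda_i^+\le\tfrac{49}{48}\tau_1\mu\le\tfrac14(1+\tau_1)^2\mu\le g(\sqrt\mu)^2\le(z^+)^2 .$$

For 4, use $\sum n_i[-q_i]_+=\sum n_i[q_i]_+\le\sum n_ir_i^2/(4\lambda_i)$ and $d_i\le\lambda_i/3$.

Finally, $d_i\le\tau_1\mu/4$ and $\pi^2\ge2\pi-1$ give $[\tau_1\mu^+-\lambda_i-r_i]_+\le\pi^2(1-\alpha_+)d_i$. With 4 we obtain
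$$D^+\le\pi(1-\alpha_+)D+(n\alpha_-^2+\alpha_+D/3)/(4\pi),$$
which implies 5. ∎

All our starting points have all levels at most $z^2$. This property persists, so $\mu\le z^2\le n\mu/n_0$ at every iterate.

A brake limits the speed of its input, unless $\alpha_+$ keeps restoring its level.

**Lemma 3.3** *If the input of a brake moves by $\ell$ during $N$ consecutive admissible steps that start at iterate $k$, then $\ell^2\le N(z^k)^2(1+\sum\alpha_+)$, where the sum is over these steps.*

**Proof.** We have $(\Delta a)^2=\lambda-\lambda^++r\le\lambda-\lambda^++\alpha_+z^2$. Sum over the steps and apply the Cauchy–Schwarz inequality. ∎

## 4 The Hard Problem

### 4.1 Parameters

Let $f(s)=\sqrt{1+s^2}$ and $f_0=f(-1/2)=\sqrt5/2$. Put
$$(a_1,a_2,a_3)=(1,2,12),\qquad(c_1,c_2,c_3)=(-10,\tfrac{11}4,-\tfrac1{144}),$$
$$F(t)=\sum_{j=1}^3c_j\big(f(a_jt-\tfrac12)-f_0+a_jt/\sqrt5\big).$$
The sums $\sum_jc_ja_j^k$ for $k=2,3,4,5$ equal $0,0,-110,-1650$. Also $f^{(4)}(-1/2)=0$ and $f^{(5)}(-1/2)=-12f_0^{-7}$. Hence
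$$F(t)=6\Lambda t^5+O(t^6),\qquad\Lambda:=\frac{110}{4f_0^7}.\tag{4.1}$$
Since $\sum_j c_ja_j<0$, we have $F(t)\to-\infty$ as $t\to-\infty$. Fix $T\ge1$ such that $F\le-1-13/\sqrt{\tau_1}$ on $(-\infty,-T]$.

We use three small positive numbers $t_0$, $h$, $\theta$. They are chosen in this order, each sufficiently small in terms of $\tau_1,\tau_2$ and the preceding ones. In particular $h\le t_0^5$. Let $m$ be an integer with
$$1/\theta\le m\le\min\{\eta^2,\theta^4n\}.\tag{4.2}$$

Until the end of Section 5.2, implied constants do not depend on $t_0,h,\theta$. The symbol $o(1)$ denotes a quantity that tends to zero as $\theta\to0$ for fixed $t_0$ and $h$, uniformly in $n,\eta,m$ and the iterate. It may thus be absorbed into any fixed power of $h$.

Put
$$\Gamma=\frac1{80}\sqrt{\frac n{\tau_1m}},\qquad B=\frac{8T}\Gamma,\qquad E=\lfloor\theta^4n\rfloor,\qquad U_e=2^{-e}\frac{\sqrt n}4 .$$
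Let $J$ be the least integer with $2^JB\ge2\theta$. Then $B=O(\theta^2)$, $2^JB<4\theta$ and $2\le J=O(\log n)$.

### 4.2 The Blocks

Write $u=\sqrt n\,z/4$ and $\zeta=\sqrt{\tau_1}\,z$. After the clock we list the following blocks. Multiplicities are one unless stated otherwise.

1. **Zigzag folds.** Put $v_E=u-U_E$ and $v_{k-1}=\langle v_k-U_k/2\rangle-U_k/2$ for $k=E,\dots,1$.
2. **Angular folds.** Put $p_J=(u,v_0)$. Given $p_i=(u_i,w_i)$ with $i\ge1$, let $p_{i-1}$ be the vector $(u_i,\langle w_i\rangle)$ rotated by the angle $-2^{i-1}B$. Set $x=w_0/(20\sqrt m)$.
3. **Gates.** These are three folds $g_j=\langle a_jx-\zeta/2\rangle$, each of multiplicity $m$. Set $\Phi=\sum_jc_j(g_j-f_0\zeta+a_jx/\sqrt5)$.
4. **Switch.** This is the fold $\sigma=\langle b\rangle$ with input $b=\sqrt m\,\Phi/20$.
5. **Jam.** This is the brake with input $\xi=(\sigma+b)/2$.
6. **Governor.** This is the brake with input $\gamma=\sqrt\beta\,\Gamma\zeta/h$. Its level is denoted by $\lambda_G$.
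7. **Sinks.** These are seven brakes, each of multiplicity $m$, whose inputs are chosen below.

The clock takes the remaining order $n_0=n-2(E+J+10m+3)=(1-o(1))n$. Consequently $\zeta^2=(1+o(1))\tau_1\mu$ at every iterate.

**Proposition 4.1** *The inputs of the sinks can be chosen so that the list is a block problem.*

**Proof.** The levels in items 1 and 2 telescope. Up to affine terms, the blocks other than the sinks contribute to $\frac12\sum n_i\lambda_i$ the form
$$Q=\tfrac{n_0}2z^2-2u^2+u_0^2+w_0^2+m\sum_j\big(g_j^2-(a_jx-\zeta/2)^2\big)+\sigma^2-b^2-\xi^2-\gamma^2 .$$
It involves only the seven quantities $z,u_0,w_0,g_1,g_2,g_3,\sigma$. We have $w_0^2=400mx^2$ and
$$\sum_j(a_jx-\zeta/2)^2\le298x^2+\tfrac32\zeta^2,\qquad\Phi^2\le200\Big(\sum_jg_j^2+x^2+\zeta^2\Big),\qquad\xi^2\le\frac{\sigma^2+b^2}2 .$$
Thus $Q\ge\frac{n_0}2z^2-2u^2-\gamma^2-3m\zeta^2=(\frac38-o(1))nz^2\ge0$. So $Q/m$ is a sum of seven squares of linear forms. We take these forms as the inputs. ∎

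We start at the point where all levels equal $1$, so that $X^0S^0=I$. We shall use the normalized quantities
$$t=x/\zeta,\qquad\phi=\Phi/\zeta,\qquad s_j=a_jt-\tfrac12,\qquad G_j=g_j/\zeta,\qquad\ell_j=G_j^2-s_j^2 .$$
Thus $\ell_j\zeta^2$ is the level of gate $j$, and
$$\phi=F(t)+\sum_jc_j\big(G_j-f(s_j)\big).\tag{4.3}$$

The design works as follows. As $z$ decreases, the folds in items 1 and 2 make $t$ cross $[-2T,2T]$ many times. The jam is idle while $\phi<0$. The plane search then runs at the top speed allowed by the governor, which is $\Delta t\approx h$. At this speed the linearization errors of the gates keep $\phi$ about $\Lambda h^4$ below $F(t)$. The iterates therefore pass the zero of $F$ before the jam engages. Afterwards the deficits of the gates can be repaired only by moving $\xi$ a long way, which takes a number of iterations proportional to $m$.

## 5 Complexity Analysis

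### 5.1 Technical Results

In this subsection the steps taken are arbitrary admissible steps. We call a step $\alpha\in[0,1]^2$, taken or not, *short* if $\lambda_G^+>0$. A short step satisfies $(\Delta\gamma)^2<z^2$. By Lemma 3.2(2),
$$\alpha_-=O(h/\Gamma),\qquad n\alpha_-^2=O(mh^2).\tag{5.1}$$

First we show that the deficits stay small, so that the bound on $\mathcal E$ never restricts the step.

**Lemma 5.1** *At every iterate $D=O(mh^2)$. A step is admissible as soon as $\mu^+\le\mu$ and all new levels are at least $\tau_2\mu$. Over any sequence of consecutive steps,*
$$\sum\alpha_+D=O(m)\Big(1+\Gamma\sum\alpha_-\Big).\tag{5.2}$$

**Proof.** Consider any step with positive new levels and $\pi=\mu^+/\mu\le1$. It is short, so $\pi\ge1/2$. Put $\nu=\lambda_G/\mu$ and $\delta=\alpha_++1-\pi\le2$. Since $\nu,\nu^+\le2$, we have $(\Delta\gamma)^2/\mu\le\nu-\nu^++2\delta$. Moreover $n\alpha_-^2/2\le K(\Delta\gamma)^2/\mu$ for a fixed $K=O(mh^2)$. By Lemma 3.2(5), the quantity $V=D+K\nu$ satisfies
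$$V^+\le V-\delta(D/3-2K).$$
If $D\ge6K$, then $V^+\le V$. Otherwise $V^+\le12K$. Initially $V=K$, so $D\le12K$ at every iterate and after every step of the kind considered.

If the new levels are at least $\tau_2\mu$, then $(\mathcal E^+/\mu^+)^2\le\beta\tau_1D^+=O(mh^2)$. This is at most $(\eta\beta\tau_1)^2$, because $m\le\eta^2$ and $h$ is small. Finally, (5.2) follows by summing Lemma 3.2(5) and using (5.1). ∎

In particular, each gate has deficit $O(h^2)\mu$.

For odd $e\le E$, *window $e$* is the range $|u-U_e|\le\theta U_e$. Within a window, $z$ and $\mu$ are constant up to a factor $1+o(1)$. Let $\psi=\arctan(v_0/u)$. The next two lemmas describe the folds in items 1 and 2, which we call the *driver*.

**Lemma 5.2** *Suppose that $u$ is in window $e$, and that the blocks of the driver are positive definite with levels at most $z^2$.*

1. *The input of zigzag fold $k$ is at least $u/5$ for $k>e$, and at most $-u/5$ for $k\le e$. Furthermore $v_0=U_e-u+O(\theta^4u)$.*
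2. *Suppose in addition that, for an integer $l$,*
$$|4l+3|B\le\theta/2,\qquad|\psi-(4l+3)B|\le B/3.\tag{5.3}$$
*Then $t=\Gamma(\psi-(4l+3)B)+o(1)$ and $\sum_{i=1}^Jz/|w_i|=O(m^{-1/2})$.*

**Proof.** We repeatedly use
$$0\le\langle a\rangle-|a|\le\min\{z,\ z^2/(2|a|)\}.\tag{5.4}$$
By induction $v_k\ge u-U_k$, so the inputs with $k>e$ are at least $u-\frac34U_e\ge u/5$. A fold with $|a|\ge u/5$ has error at most $40u/n$ in (5.4), and $E$ such errors add up to $O(\theta^4u)$. Hence $v_e=u-U_e+O(\theta^4u)$. For $k\le e$ we find inductively that $|v_k|\le2\theta u$, that the input is at most $-u/5$, and that $v_{k-1}=-v_k$ up to one such error. Since $e$ is odd, part 1 follows. In particular $|\psi|\le2^JB$.

For part 2, first consider the exact recursion $\bar\psi_J=\psi$, $\bar\psi_{i-1}=|\bar\psi_i|-2^{i-1}B$. It satisfies $|\bar\psi_i|\le2^iB$. The map $\psi\mapsto\bar\psi_0$ is $1$-Lipschitz. It takes the value $-B$ at $(4l+2)B$ and the value $B$ at $(4l+4)B$. Hence $\bar\psi_0=\psi-(4l+3)B$.

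Downward induction on $k$ gives
$$|\bar\psi_i|+|\bar\psi_k|\ge2^kB\qquad(0\le k<i\le J).$$
With $k=0$ this shows $|\bar\psi_i|\ge2B/3$ for $i\ge1$. It also shows that, for each integer $s\ge0$, at most $s+1$ indices $i\ge1$ have $|\bar\psi_i|<2^sB$. Therefore $\sum_{i\ge1}1/|\bar\psi_i|\le4/B$.

Now let $\psi_i$ be the polar angle of $p_i$, and put $\omega=z/u=o(B)$. All $p_i$ have length at least $u$. As long as the angles are small, (5.4) gives
$$\psi_{i-1}=|\psi_i|-2^{i-1}B+\delta_i,\qquad0\le\delta_i\le\omega^2/|\psi_i| .$$
Downward induction yields $|\psi_i|\ge|\bar\psi_i|/2$ for $i\ge1$, and
$$|\psi_i-\bar\psi_i|\le\sum_{k>i}\delta_k\le8\omega^2/B=o(B)\qquad(i\ge0).$$
In particular, the angles do stay small. Finally, $\|p_i\|^2\le u^2+v_0^2+Jz^2=(1+o(1))u^2$, so $w_i=(1+o(1))u\psi_i$. Both claims follow, since $t=\Gamma w_0/u$ and $uB=160T\sqrt m\,\zeta$. ∎

**Lemma 5.3** *At an iterate in a window, every short step satisfies*
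$$\Delta\psi=(1+o(1))|\Delta z|/z+O(\alpha_+D/n).\tag{5.5}$$
*If (5.3) holds as well, then every input $a$ of the driver satisfies $|\Delta a|=O(h)|a|$, and*
$$|\Delta x|\le(1+o(1))\Gamma|\Delta\zeta|+o(1)\alpha_+z,\qquad|\Delta\Phi|=O(h)z.\tag{5.6}$$

**Proof.** The zigzag folds have $|a|/\rho=1-O(1/n)$, and their $|r|$ sum to at most $(\alpha_-E+\alpha_+D)z^2$. By (3.2) and the signs in Lemma 5.2(1),
$$\Delta v_0=(1+o(1))|\Delta u|+O(\alpha_+Du/n),$$
and an expression of the same form bounds every $|\Delta v_k|$. Since $v_0/u=o(1)$, this gives (5.5).

For the angular folds put $\varepsilon_i=|r_i|/(2|w_i|)$. Then
$$\|\Delta p_{i-1}\|\le\|\Delta p_i\|+\varepsilon_i,\qquad|\Delta w_{i-1}|\le|\Delta w_i|+\varepsilon_i+2^{i-1}B\|\Delta p_i\| .$$
By Lemma 5.2(2), $\sum\varepsilon_i=O((\alpha_-+\alpha_+)z/\sqrt m)$. The rotation angles sum to less than $4\theta$. Hence, for all $i$,
$$|\Delta w_i|\le(1+o(1))|\Delta u|+o(1)\alpha_+\sqrt m\,z=O(h\sqrt m\,z).$$
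All inputs of the driver have absolute value $\Omega(\sqrt m\,z)$, so the claims on $\Delta a$ and $\Delta x$ follow. The gates have $|r|=O(h^2)z^2$, so (3.2) gives $|\Delta g_j|=O(h)z$. This bounds $\Delta\Phi$. ∎

Summing (5.5) and using (5.2), we obtain for iterates $k\le k'$ in one window
$$\psi^{k'}-\psi^k=(1+o(1))\log(z^k/z^{k'})+o(B).$$
A single short step changes $\psi$ by $O(hB)$.

Suppose that the run passes through the whole window. Then $\psi$ goes from below $-0.9\theta$ to above $0.9\theta$. For each $l$ with $|4l+3|B\le\theta/2$ we define a *sweep*. It runs from the first iterate in the window with $\psi\ge(4l+3-\frac14)B$ to the first with $\psi\ge(4l+3+\frac14)B$. There are $\Omega(\theta\Gamma)$ sweeps, and they are disjoint.

Condition (5.3) holds throughout a sweep, and also after any short step from one of its iterates. Hence $t$ goes from $-2T+O(h)$ to $2T+O(h)$ in increments $O(h)$. Within the sweep,
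$$t^{k'}-t^k=\Gamma\log(z^k/z^{k'})+o(1)\quad(k\le k'),\qquad\sum\alpha_-=O(1/\Gamma).\tag{5.7}$$
The first relation also applies to any single short step that keeps the driver positive definite.

### 5.2 Behavior of the Plane Search

From now on all steps taken are $\theta$-greedy.

At an iterate of a sweep, the *reference step* is $\alpha^*=(\alpha_-^*,1)$, where $\alpha_-^*$ is determined by $\lambda_G^+=\tau_2\mu$. It exists by (5.1) and continuity. It is short and satisfies
$$(\Delta\gamma^*)^2=\max\{\lambda_G,\tau_1\mu\}-\tau_2\mu+o(\mu),\qquad\alpha_-^*=\Theta(h/\Gamma).\tag{5.8}$$
Put $\kappa=\beta\tau_1/4$. We call the iterate *free* if $\phi\le-h^5$ and the reference step has $|\Delta\Phi|\le\kappa|\Phi|$. We call a step *regular* if $\alpha_+=1-o(1)$ and $\Delta t=h+o(1)$.

The next lemma is the only place where the greedy choice is used.

**Lemma 5.4** *The step taken at a free iterate leaves the governor at level $(\tau_2+o(1))\mu$. If the next iterate belongs to the sweep, its reference step is regular. If that iterate is also free, the step taken there is regular.*

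**Proof.** Under a reference step every block has $\lambda+r\ge\tau_1\mu$. Its new level is therefore at least $\tau_2\mu$, provided that $-q\le\beta\tau_1\mu$. This condition holds for the clock. For the driver, $-q\le O(h)\mu$ by (3.2) and Lemma 5.3. For the gates and sinks, $-q\le O(h^2)\mu$ by Lemma 3.2(4). These estimates are valid at every iterate of a sweep.

Now let the iterate be free. For the switch, (3.2) gives $-q\le(\kappa^2+\kappa)z^2\le\beta\tau_1\mu$. Since $b<0$, we have $0<\sigma+b\le z^2/|b|$, and so
$$|\Delta\xi|=\frac{|(\sigma+b)\Delta b+r/2|}{2\sigma}\le\frac{z^2}{|b|}=O\Big(\frac z{h^5\sqrt m}\Big)=o(z),$$
where $r$ refers to the switch. Thus the condition holds for the jam too. By (3.3), every short step has
$$1-\mu^+/\mu=(1-\tau_1)\alpha_-+o(\alpha_-^*).$$
Hence the reference step decreases $\mu$, and it is admissible by Lemma 5.1.

It follows that the step taken has $\alpha_-\ge(1-o(1))\alpha_-^*$, and thus $(\Delta\gamma)^2\ge(\Delta\gamma^*)^2-o(\mu)$. Let $d_G$ be the deficit of the governor. Comparing the two steps, we find
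$$-o(\mu)\le\lambda_G^+-\tau_2\mu=-(1-\alpha_+)d_G-\big((\Delta\gamma)^2-(\Delta\gamma^*)^2\big)+o(\mu).$$
Therefore
$$\lambda_G^+=(\tau_2+o(1))\mu,\qquad(1-\alpha_+)d_G=o(\mu),\qquad(\Delta\gamma)^2=(\Delta\gamma^*)^2+o(\mu).\tag{5.9}$$

At the next iterate $d_G=(\beta+o(1))\zeta^2$. By (5.8), its reference step has $\Gamma|\Delta z|/z=h+o(1)$, so it is regular by (5.7). If that iterate is free, then (5.9) applies there and shows that the step taken is regular. ∎

By (3.2), a regular step acts on gate $j$ as
$$s_j^+=s_j+a_jh+o(1),\qquad G_j^+=G_j+\frac{2s_ja_jh+[1-\ell_j]_+}{2G_j}+o(1).\tag{5.10}$$
Since $\ell_j\ge1-O(h^2)$, this implies
$$\ell_j^+=\max\{\ell_j,1\}-\frac{\ell_j}{\ell_j+s_j^2}\,a_j^2h^2+O(h^3).\tag{5.11}$$

At the beginning of a window the levels of the gates may be well above $\tau_1\mu$. The plane search itself brings them down.

**Lemma 5.5** *After the first $O(h^{-2})$ sweeps of a window, and until the window ends, $1-O(h^2)\le\ell_j\le1+O(h^4)$ for $j=1,2,3$.*

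**Proof.** We always have $0<\ell_j\le1/\tau_1$, so $|\phi-F(t)|\le13/\sqrt{\tau_1}$ by (4.3). An iterate of a sweep with $t\le-T$ therefore has $\phi\le-1$, and it is free by (5.6). By Lemma 5.4, every sweep contains a regular step.

Let $\bar\mu$ be the value of $\mu$ on entering the window. By Lemma 3.2(3), the level of a gate obeys $\lambda^+\le\max\{\lambda,\bar\lambda\}$ with a fixed $\bar\lambda=(\tau_1+\Theta(h^4))\bar\mu$. While $\lambda>\bar\lambda$, each regular step lowers it by $\Omega(h^2)\bar\mu$, by (5.11). This proves the upper bound. The lower bound follows from Lemma 5.1. ∎

We call the remaining sweeps *late*. Define $t_1>0$ by $6t_1^5=\frac{15}{16}h^4$. We now show that the plane search runs past the zero of $F$.

**Lemma 5.6** *Every late sweep contains an iterate $k_0$ with $t_1<t\le t_1+2h$ and $\phi<0$, which is reached from a free iterate by a regular step.*

**Proof.** Consider three consecutive regular steps, of which the last may be a reference step. Suppose that the last one starts at $t\in[-2t_0,t_1]$. Apply Lemma A.1 to (5.10) and sum over the gates. Since $\sum_jc_ja_j^4=-110$, we obtain
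$$\phi^+=F(t)+hF'(t)-\tfrac16h^3F'''(t)-(\Lambda+O(|t|))h^4+O(h^5).$$
Put $W(t)=h^4-6t^5$. For $t\le t_1$ we have $W(t)\ge(|t|^5+h^4)/20$. Since $|t|\le2t_0$ and $h\le t_0^5$, each of $t^6$, $ht^4$, $h^3t^2$, $h^4|t|$ and $h^5$ is $O(t_0)W(t)$. By (4.1),
$$\phi^+=-(1+O(t_0))\Lambda W(t),\qquad W(t^+)=(1+O(t_0))W(t).\tag{5.12}$$

Let $k_*$ be the first iterate of the sweep with $t\ge-t_0$. At the iterates $k_*,\dots,k_*+3$ we have $\phi=F(t)+O(h^2)\le-\Omega(t_0^5)$. They are free by (5.6), because $h$ is small in terms of $t_0$.

Suppose that $k\ge k_*+4$, that the iterates $k_*,\dots,k-1$ are free, and that $t^k\le t_1$. By Lemma 5.4, the three steps leading to $k$ and the reference step at $k$ are regular. Thus (5.12) gives both $\phi^k$ and the value of $\phi$ after the reference step. These values are below $-h^5$, and their ratio is $1+O(t_0)$. For small $t_0$, iterate $k$ is therefore free.

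Each regular step increases $t$ by $h+o(1)$. So the induction continues until an iterate $k_0$ with $t>t_1$ is reached. By (5.12), $\phi^{k_0}<0$. ∎

The following proposition shows that no admissible steps can recover quickly from $k_0$.

**Proposition 5.7** *Every late sweep contains $\Omega(h^{12}m)$ steps.*

**Proof.** Let $k_1$ be the first iterate after $k_0$ with $\phi\ge\Lambda h^4/64$. Since $\phi=F(t)+O(h^2)$, it comes no later than the first iterate after $k_0$ with $t\ge t_0/2$. By (5.7), all iterates from $k_0$ to $k_1$ satisfy $t_1-o(1)\le t\le t_0$. Hence they satisfy
$$F(t)\ge(\tfrac{15}{16}-O(t_0))\Lambda h^4.\tag{5.13}$$
The rest of the proof concerns this range of iterates. Put $\bar\mu=\mu^{k_0}$.

*Step 1: a sharp bound on the deficits of the gates.* Let $Y=\tau_1\bar\mu-\lambda_G$. Then $Y\le(\beta+o(1))\zeta^2$ throughout, and $Y=(\beta+o(1))\zeta^2$ at $k_0$ by Lemma 5.4. Since $\mu\le\bar\mu$, induction gives
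$$Y^+\ge(1-\alpha_+)Y+(\Delta\gamma)^2\ge0 .$$
Gate $j$ has $\lambda/\rho^2=\frac45+O(t_0)$ and $|r|=O(h^2\alpha_++\alpha_-)\bar\mu$. Also $\Gamma|\Delta\zeta|=h|\Delta\gamma|/\sqrt\beta$. By (3.2) and (5.6), its deficit $d$ satisfies
$$d^+\le(1-\alpha_+)d+K_j(\Delta\gamma)^2+O(h^3\alpha_++\alpha_-)\bar\mu,$$
with a fixed number $K_j=(\frac45+O(t_0))a_j^2h^2/\beta$. By (5.11), we may choose $K_j$ so that also $d\le K_jY$ at $k_0$. The difference $Z=d-K_jY$ then obeys
$$Z^+\le(1-\alpha_+)Z+O(h^3\alpha_++\alpha_-)\bar\mu .$$
As $\sum\alpha_-=o(1)$, we get $Z\le O(h^3)\bar\mu$. Therefore
$$d\le(\tfrac45+O(t_0))a_j^2h^2\zeta^2 .$$

*Step 2: the total deficit stays large.* At $k_0$ we have $\ell_j<1$ by (5.11). Step 1 and Lemma 3.2(3) give $\ell_j\le1+(\frac4{25}+O(t_0))a_j^4h^4$ throughout. By concavity of the square root,
$$G_j-f(s_j)\le\Big(\frac2{25f_0}+O(t_0)\Big)a_j^4h^4 .$$
The coefficients $c_1$ and $c_3$ are negative, and $|c_1|a_1^4+|c_3|a_3^4=154$. Note that $154\cdot\frac2{25f_0}=\frac78\Lambda$. At every iterate before $k_1$, (4.3) and (5.13) therefore give
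$$c_2\big(f(s_2)-G_2\big)\ge\Big(\frac{15}{16}-\frac1{64}-\frac78-O(t_0)\Big)\Lambda h^4\ge\frac{\Lambda h^4}{64}.$$
So gate 2 has deficit $\Omega(h^4)\mu$, and $D=\Omega(h^4m)$.

*Step 3: counting the steps.* By (5.2) and (5.7), $\sum\alpha_+D=O(m)$ over the sweep. Step 2 then gives $\sum\alpha_+=O(h^{-4})$ over the steps from $k_0$ to $k_1$.

By (5.4), $[b]_+\le\xi\le[b]_++z/2$. Since $b<0$ at $k_0$ and $b=\Omega(h^4\sqrt m\,z)$ at $k_1$, the input of the jam moves by $\Omega(h^4\sqrt m\,z)$. Lemma 3.3 yields $k_1-k_0=\Omega(h^{12}m)$. ∎

### 5.3 Iteration Complexity

We first determine what the best step length rule can achieve.

**Theorem 5.8** *Assume (2.1) and $1\le\eta\le\sqrt n$, and let $L\ge1$.*

1. *With NT scaling and the steps (2.3), the algorithm needs $O(\sqrt nL+\eta^2)$ iterations on every problem, from every point of $\mathcal N$. From a central point it needs $O(\sqrt nL)$ iterations.*
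2. *For all large $n$, there are a problem and a point of $\mathcal N$ from which every sequence of admissible steps, with any commutative scalings, needs $\Omega(\sqrt nL+\eta^2)$ iterations. There is also a problem on which every such sequence needs $\Omega(\sqrt nL)$ iterations from a point with $X^0S^0=I$.*

**Proof.** Proposition 2.1 gives
$$\hat\eta^+\le(1-\alpha_+)\hat\eta+\alpha_+=\hat\eta-(\hat\eta-1)/\hat\eta^2 .$$
So $\hat\eta$ never increases, and it drops by at least $1/(2\eta)$ while $\hat\eta\ge2$. Thus $\hat\eta<2$ after $O(\eta^2)$ steps, or at once if the start is central. From then on each step multiplies $\mu$ by $1-\Omega(n^{-1/2})$. This proves part 1.

For part 2, let $m=\lfloor\beta\eta^2/32\rfloor$. Take a clock of order $n_0$ and a brake with input $\sqrt{n_0/2}\,z$. If $m\ge1$, add a fold $\rho=\langle0\rangle$ of multiplicity $m$ and a brake with input $\sqrt m\,\rho$. This is a block problem, and $n_0\ge(1-\beta/8)n$ for large $n$. Start with the fold at level $\tau_2$, and with all other levels equal and chosen so that $\mu=1$. This point is in $\mathcal N$ and has $1\le z^2\le2$.

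The first brake forces $\alpha_-=O(n^{-1/2})$ in every step. By (3.3), $\Omega(\sqrt nL)$ steps are needed. If the fold and its brake are omitted, the same argument applies and the start has $X^0S^0=I$. This proves the last claim, and also the case $m=0$.

Let $m\ge1$, and let $N$ be the first index with $\mu\le1-\beta/4$ or $\rho^2\ge\tau_1(1-3\beta/4)$. The algorithm cannot stop before $N$. Before $N$ the fold has deficit at least $\beta\tau_1/2$, so a step raises $\rho^2$ by at least $\alpha_+\beta\tau_1/2$. Hence $\sum\alpha_+\le3/2$ over the first $N$ steps. At iterate $N$, either $z^2\le1-\beta/8$ or $\rho$ has increased by $\Omega(1)$. In both cases the input of one of the brakes has moved by $\Omega(\sqrt m)$. Lemma 3.3 gives $N=\Omega(m)=\Omega(\eta^2)$. ∎

We can now prove the main result.

**Theorem 5.9** *Assume (2.1). There are positive constants $c$, $\theta$ and $n_*$, depending only on $\tau_1$ and $\tau_2$, with the following property. For all $n\ge n_*$ and $1\le\eta\le\sqrt n$, there are an SDO problem of order $n$ and a strictly feasible point with $X^0S^0=I$ from which every sequence of $\theta$-greedy steps in $\mathcal N(\tau_1,\tau_2,\eta)$, with any commutative scalings, needs at least*
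$$c\,\eta\sqrt n\,\log\frac{\mathrm{Tr}(X^0S^0)}\epsilon$$
*iterations to reach $\mathrm{Tr}(XS)\le\epsilon$, whenever $2\le\log(\mathrm{Tr}(X^0S^0)/\epsilon)\le n$. In particular, this holds for the exact plane search.*

**Proof.** Fix $t_0,h,\theta$ so that the preceding results hold. Since $\theta\Gamma=\Omega(1/\theta)$, we may also require that at least half of the sweeps in each window are late. Let $n_*\ge2\theta^{-5}$ be large enough for Theorem 5.8.

If $\eta^2<2/\theta$, the claim follows from Theorem 5.8(2). Otherwise $m=\lfloor\min\{\eta^2,\theta^4n\}\rfloor$ satisfies (4.2) and $m\ge\theta^4\eta^2/2$, and we take the problem of Section 4. By Proposition 5.7, passing through one window takes
$$\Omega(\theta\Gamma\cdot h^{12}m)=\Omega(\theta h^{12}\sqrt{mn})=\Omega(\theta^3h^{12}\eta\sqrt n)$$
steps.

At termination $z^2\le(1+o(1))\exp(-L)$. So the run has passed through every window with odd $e\le\min\{E,L/2\}$. For $2\le L\le n$ there are $\Omega(\theta^4L)$ such windows, and they are disjoint. This proves the theorem. ∎

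**Corollary 5.10** *Assume (2.1), $n\ge n_*$, $1\le\eta\le\sqrt n$ and $2\le L\le n$.*

1. *With NT scaling and plane search, the worst-case number of iterations is $\Theta(\eta\sqrt nL)$. In the negative infinity neighborhood, where $\eta=\sqrt n$, it is $\Theta(nL)$.*
2. *On the problem of Theorem 5.9, and from the same starting point, the steps (2.3) need only $O(\sqrt nL)$ iterations. So does the plane search in the smaller neighborhood $\mathcal N(\tau_1,\tau_2,1)$.*

**Proof.** The lower bound is Theorem 5.9. The upper bounds follow from Proposition 2.1 and Theorem 5.8(1). In part 2 the scaling is irrelevant by Proposition 3.1. ∎

## 6 Conclusions and Further Works

For $2\le L\le n$, the bound of Li and Terlaky for NT scaling cannot be improved when the step lengths come from the plane search. With their explicit step lengths, the factor $\eta$ can be replaced by an additive term $\eta^2$, and this is optimal. In the worst case, both optimizing the step lengths and widening the neighborhood of the plane search can slow the algorithm down by a factor of order $\eta$. The constant in Theorem 5.9 is very small, so the theorem makes no prediction for problems of practical size.

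Two questions remain open. First, the construction spends one block on each halving of $z$, which causes the restriction $L\le n$. We do not know whether the same rate can persist on a fixed problem as $\epsilon\to0$. Second, the brakes are the only blocks that are not diagonal, and it would be interesting to replace them so as to obtain the same bound for LO.

## APPENDIX

## A Some Properties of the Square Root Iteration

The recursion (5.10) is a one-sided form of Heron's iteration, applied to the moving target $f(s)=\sqrt{1+s^2}$. We use
$$f'=s/f,\qquad f''=f^{-3},\qquad f'''=-3sf^{-5},\qquad f^{(4)}=(12s^2-3)f^{-7}.$$

**Lemma A.1** *Let $s$ range over a bounded interval, let $\delta>0$ be small, and consider the map*
$$s^+=s+\delta+O(\delta^5),\qquad G^+=G+\frac{2s\delta+[f(s)^2-G^2]_+}{2G}+O(\delta^5).$$
*Apply it three times, starting from $G>0$ with $1-O(\delta^2)\le G^2-s^2\le1+O(\delta^3)$. If the third application starts at $s$, then its result is*
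$$G^+=f(s)+\delta f'(s)-\frac{\delta^3}6f'''(s)+\frac{1+4s^2}{8f(s)^7}\,\delta^4+O(\delta^5).$$

**Proof.** Put $\varepsilon=f(s)-G$. After the first application $G^2-s^2=1-\delta^2/f^2+O(\delta^3)$, so $\varepsilon=f''\delta^2/2+O(\delta^3)>0$. Whenever $\varepsilon\ge0$, the map can be written as
$$G^+=f+\delta f'+\frac{\varepsilon^2/2+\delta f'\varepsilon}{f-\varepsilon}+O(\delta^5).\tag{A.1}$$
Since $f'f''/f=-f'''/3$, the second application gives $G^+=f+\delta f'-\delta^3f'''/6+O(\delta^4)$. Expanding at the new point, we find there
$$\varepsilon=f''\delta^2/2-f'''\delta^3/6+O(\delta^4).$$
Substitute this into (A.1). The coefficient of $\delta^3$ is again $-f'''/6$, and the coefficient of $\delta^4$ is
$$\frac{(f'')^2}{8f}-\frac{f'f'''}{6f}=\frac{1+4s^2}{8f^7}.\qquad∎$$
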